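\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Tensor-based empirical interpolation off the rectangular grid:\\
stable products of unstable factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor empirical interpolation method (TEIM) samples a matrix-valued function on a rectangular grid, so it is stable only if each directional basis has stable interpolation points. This paper shows that the tensor basis itself has no such limitation. For every multiple $m$ of $32$, we construct an $m$-dimensional subspace of $\R^{32m}$ for which every choice of $m$ interpolation points has Lebesgue constant at least $m/64$. For every $d\ge2$, its $d$-th tensor power nevertheless has $m^d$ interpolation points with Lebesgue constant at most $C^d$, where $C$ is an absolute constant. For fixed $d$ and these values of $m$, the worst-case loss of the best grid against the best unrestricted points therefore has the exact order $m^d$, and the off-grid interpolant is computable in linear time. In the Euclidean norm, the same spaces give a loss of order at least $m^{d/2}$. A second construction gives, for infinitely many $m$, an orthonormal product basis of $\R^m\otimes\R^m$ such that every $m\times m$ matrix formed from its unit local vectors has smallest singular value $O(m^{-1/2})$.
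\end{abstract}

\section{Introduction}
Reduced models of non-linear systems are efficient only if the non-linear term can be recovered from a few of its entries. The empirical interpolation method (EIM) \cite{EIM} and its discrete version (DEIM) \cite{DEIM} do this with as many entries as there are basis vectors. The error is controlled by the norm of the interpolation operator. This norm is the Lebesgue constant for the maximum norm and the DEIM constant for the Euclidean norm.

For matrix-valued and tensor-valued functions, one can use a tensor basis and select indices separately in each direction \cite{KS,FS}. Sampling on such grids is also used in inverse problems and experimental design \cite{OJ,Diaz}. The error bounds contain a product of directional constants (see \cite[Theorem 1]{FS}). Tripathi, Shekhawat and Weiland \cite{TSW} allowed the EIM algorithm to choose any entry of the matrix, and proved that the resulting method, TEIM, still returns a rectangular grid. They regard this as a basic limitation, but do not estimate its effect on accuracy. In some cases the grid is optimal in a strong sense: for tensor polynomials on a cube, a grid maximizes the interpolation determinant \cite{BTW}.

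Two questions follow from \cite{TSW}. The first is how much can be gained by leaving the grid, with the same basis and the same number of points. The second is whether a tensor basis can be interpolated stably when none of its factors can. We answer the second question affirmatively, and the example also answers the first for the Lebesgue constant. Every $m$-dimensional space has interpolation points with Lebesgue constant at most $m$, so the best grid in $d$ directions loses at most a factor $m^d$. For $m$ divisible by $32$, Theorem~\ref{thm:main} gives spaces for which every grid has constant at least $(m/64)^d$, while suitable off-grid points have constant at most $C^d$. The lower bound covers TEIM and every other rule for selecting a grid. Theorem~\ref{thm:orth} shows, for different spaces and $d=2$, that the off-grid interpolation matrix can even be orthogonal. The spaces are designed for these purposes, and the absolute constants are large and not optimized.

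Spaces without stable interpolation points are well known. The standard example comes from the vectors with zero mean, and Casazza and Christensen used it to obtain a frame containing no Riesz basis (see \cite[Lemma 5.1]{Casazza}). The spike in our lower bound is taken from that example. The new feature is that the instability disappears in the tensor square. We are not aware of an earlier example of this kind.

Theorem~\ref{thm:orth} is also related to the conjecture of McNulty, Pammer and Weigert \cite[Conjecture 2]{MPW} that the local vectors of an orthonormal product basis can be grouped into orthonormal bases. The mere failure of this statement can be deduced from the tiles without spectra of \cite{KM}, by restricting the characters of a finite group to a tile and to its tiling complement. Our example shows that the local vectors need not contain even a basis with bounded condition number.

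Section~\ref{sec:mask} collects elementary facts about masks. Section~\ref{sec:main} contains the main construction and its computational cost, and Section~\ref{sec:orth} contains the orthogonal construction. Section~\ref{sec:ex} gives an example with explicit constants and a matrix-valued function whose tensor POD basis exhibits the loss.

\subsection{Notations}
The symbol $\otimes$ denotes the Kronecker product of matrices and the tensor product of subspaces. For a set $S$ of row indices, $B_S$ and $f_S$ are the corresponding parts of a matrix $B$ and a vector $f$. We write $\|\cdot\|_p$ for the $\ell_p$ norm and for the matrix norm it induces, and $\sigma_{\min}$ for the smallest singular value. Arrays are identified with their vectorizations, so for the function being interpolated, $p=2$ gives the Frobenius norm and $p=\infty$ the largest absolute entry.

\section{Interpolation of a tensor basis on a general mask}\label{sec:mask}
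This section defines the quantities that we compare.

\begin{definition}
Let $B\in\R^{n\times m}$ have rank $m$. A \emph{mask} for $B$ is a set $S$ of $m$ row indices such that $B_S$ is invertible. Its interpolation operator is $\Pi_Sf=BB_S^{-1}f_S$, and its interpolation constant is
\begin{equation}\label{eq:Lambda}
\Lambda_p(B,S)=\|BB_S^{-1}\|_p=\max_{0\ne f\in\operatorname{range}B}\frac{\|f\|_p}{\|f_S\|_p},\qquad 1\le p\le\infty .
\end{equation}
For $B=B_1\otimes\dots\otimes B_d$, a \emph{grid} is an index set of the form $I_1\times\dots\times I_d$.
\end{definition}

The constant is at least $1$ and depends only on the range of $B$ and on $S$. The error $\|f-\Pi_Sf\|_p$ is at most $1+\Lambda_p$ times the best approximation error. If $B$ has orthonormal columns, then $\Lambda_2=\|B_S^{-1}\|_2$ is the DEIM constant. The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $B$ and $B'$ have full column rank, and let $B$ have $m$ columns.
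\begin{enumerate}
\item[(a)] A grid $S\times S'$ is a mask for $B\otimes B'$ if and only if $S$ and $S'$ are masks. In that case $\Lambda_p(B\otimes B',S\times S')=\Lambda_p(B,S)\Lambda_p(B',S')$.
\item[(b)] Some mask satisfies $\Lambda_\infty(B,S)\le m$.
\item[(c)] Every mask satisfies $\Lambda_p(B,S)\ge m^{-1/p}\Lambda_\infty(B,S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The rank and the induced $p$-norm are multiplicative under Kronecker products, which gives (a). If $S$ maximizes $|\det B_S|$, then all entries of $BB_S^{-1}$ lie in $[-1,1]$ by Cramer's rule, which gives (b). For (c), use $\|f\|_p\ge\|f\|_\infty$ and $\|f_S\|_p\le m^{1/p}\|f_S\|_\infty$ in \eqref{eq:Lambda}.
\end{proof}

The next lemma shows that the DEIM constant of an off-grid mask cannot be close to $1$. Thus a bound by some absolute constant is the natural target.

\begin{lemma}
Let $U$ and $V$ have orthonormal columns. If a mask satisfies $\Lambda_2(U\otimes V,S)<\sqrt2$, then it is a grid.
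\end{lemma}
\begin{proof}
Let $u_i$ and $v_j$ be the rows of $U$ and $V$, let $m_1$ and $m_2$ be their numbers of columns, and put $B=U\otimes V$. We have $\sigma_{\min}(B_S)^2>1/2$ and $B_{S^c}^TB_{S^c}=I-B_S^TB_S$. Hence $S=\{(i,j):\|u_i\|_2^2\|v_j\|_2^2>1/2\}$. Let $I_1$ and $I_2$ be the two projections of $S$. If $j_0$ maximizes $\|v_j\|_2$, then $I_1\times\{j_0\}\subset S$. The rows $u_i$, $i\in I_1$, are therefore independent, so $|I_1|\le m_1$. Similarly $|I_2|\le m_2$. Since $|S|=m_1m_2$, we get $S=I_1\times I_2$.
\end{proof}

\section{Stable products of unstable factors}\label{sec:main}
Our directional bases have the form $X\otimes H$, where $X$ is large and $H$ is a fixed matrix. There are three steps. First, we show that every mask for $X\otimes H$ is unstable if certain reflections associated with $H$ are all small. Second, we show that a stable mask for $X\otimes K$ exists if four reflections associated with $K$ have an average that is large in every direction. Third, we find $H$ of the first kind such that $H\otimes H$ contains several independent tensor factors $K$ of the second kind.

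\subsection{The chain matrix}
\begin{definition}
Let $\eps>0$. Partition the \emph{sites} $1,\dots,N$ into blocks $T_1,\dots,T_r$, whose sizes $s_1\ge\dots\ge s_r$ are positive multiples of $4$. For $x\in\R^N$, let $\mu_j$ be the mean of $x$ on $T_j$, and put $\mu_0=0$. The \emph{chain matrix} $X\in\R^{2N\times N}$ is defined by
\begin{equation}\label{eq:X}
(Xx)_{t,\pm}=x_t-\mu_j+\mu_{j-1}\pm\eps\mu_j,\qquad t\in T_j .
\end{equation}
\end{definition}

The difference of the two entries at a site determines $\mu_j$, and then their sum determines $x_t$. Hence $X$ has rank $N$.

Let $H\in\R^{q\times k}$ have rank $k$ and rows $h_i$. The rows of $X\otimes H$ are indexed by $(t,\pm,i)$. Apply \eqref{eq:X} with $x_t\in\R^k$ and put $w_t=x_t-\mu_j+\mu_{j-1}$. The range of $X\otimes H$ then consists of the arrays
\begin{equation}\label{eq:range}
f_{t,\pm}=H(w_t\pm\eps\mu_j)\quad(t\in T_j),\qquad\text{where}\quad\frac1{s_j}\sum_{t\in T_j}w_t=\mu_{j-1}\quad(1\le j\le r),\quad\mu_0=0 .
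\end{equation}
All $w_t,\mu_j\in\R^k$ satisfying these constraints occur, as one sees by taking $x_t=w_t-\mu_{j-1}+\mu_j$.

\begin{definition}
A \emph{signed mask} for $H$ is a mask $J$ together with signs $\sigma_i\in\{\pm1\}$, $i\in J$. Its \emph{reflection} is $Z=H_J^{-1}\diag(\sigma)H_J$, the unique matrix with $h_iZ=\sigma_ih_i$ for $i\in J$. We also put $\kappa(H)=\max_J\Lambda_\infty(H,J)$, where the maximum is over all masks for $H$.
\end{definition}

If the entries $(t,\sigma_i,i)$, $i\in J$, are sampled at a site $t\in T_j$, then by \eqref{eq:range} the vector of samples is
\begin{equation}\label{eq:sample}
y_t=H_J(w_t+\eps Z\mu_j).
\end{equation}

\subsection{Lower bound for every mask}
A mask either leaves some direction unobserved at a site, which permits a spike, or it has to solve an unstable recursion for the block means.

\begin{lemma}\label{lem:lower}
If $\eps\kappa(H)\le\theta$, then every mask $S$ for $X\otimes H$ satisfies
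\[
\Lambda_\infty(X\otimes H,S)\ge\min\Big\{s_1-1,\ \min_{2\le\ell\le r}s_\ell\,\theta^{1-\ell},\ \theta^{1-r}\Big\}.
\]
\end{lemma}
\begin{proof}
The right side is at most $1$ if $r=1$, so let $r\ge2$. Use the norm $|v|=\|Hv\|_\infty$ on $\R^k$. Every reflection satisfies
\begin{equation}\label{eq:contract}
|\eps Zv|=\eps\|HH_J^{-1}\diag(\sigma)H_Jv\|_\infty\le\theta|v|,
\end{equation}
and the same bound holds for averages of reflections.

Call a site $t$ \emph{covered} if the rows $h_i$ with $(t,+,i)\in S$ or $(t,-,i)\in S$ span $\R^k$. Let $T_\ell$ be the first block containing an uncovered site $t_0$, and put $\ell=r+1$ if all sites are covered. If $\ell\le r$, choose $v$ with $|v|=1$ and $h_iv=0$ for every $i$ sampled at $t_0$. If $\ell=r+1$, choose any $v$ with $|v|=1$.

Suppose first that $\ell=1$. In \eqref{eq:range}, take all $\mu_j=0$, $w_{t_0}=(s_1-1)v$, $w_t=-v$ on the rest of $T_1$, and $w_t=0$ elsewhere. Then $\|f\|_\infty=s_1-1$ and $\|f_S\|_\infty\le1$, so $\Lambda_\infty\ge s_1-1$.

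Now let $\ell\ge2$. By \eqref{eq:X}, the rows at the sites of $T_1\cup\dots\cup T_{\ell-1}$ involve only the variables $x_t$ at those sites. Hence $S$ contains at most $k(s_1+\dots+s_{\ell-1})$ of these rows. Each of these sites is covered, so it carries at least $k$ rows of $S$. It therefore carries exactly $k$, and they form a signed mask $J_t$ for $H$, with reflection $Z_t$. For $j<\ell$, let $\bar Z_j$ be the mean of $Z_t$ on $T_j$. Define
\[
\mu_j=0\quad(j\ge\ell),\qquad\mu_{\ell-1}=v,\qquad\mu_{j-1}=-\eps\bar Z_j\mu_j\quad(2\le j\le\ell-1),
\]
and
\[
w_t=\begin{cases}
\eps(\bar Z_1-Z_t)\mu_1,&t\in T_1,\\
-\eps Z_t\mu_j,&t\in T_j,\ 2\le j\le\ell-1,\\
s_\ell v,&t=t_0\ \ (\text{if }\ell\le r),\\
0,&\text{otherwise.}
\end{cases}
\]
The constraints in \eqref{eq:range} hold, and $f\neq0$ because $\mu_{\ell-1}\ne0$. By \eqref{eq:sample} and the choice of $v$, all samples outside $T_1$ vanish. The samples at $t\in T_1$ are $H_{J_t}\eps\bar Z_1\mu_1$. Thus \eqref{eq:contract} gives
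\begin{equation}\label{eq:small}
0<\|f_S\|_\infty\le\theta^j|\mu_j|\qquad(1\le j\le\ell-1).
\end{equation}
If $\ell\le r$, the entries at $t_0$ give $\|f\|_\infty\ge s_\ell$. Taking $j=\ell-1$ in \eqref{eq:small} yields $\Lambda_\infty\ge s_\ell\theta^{1-\ell}$. If $\ell=r+1$, the mean of $f_{t,\pm}$ over $t\in T_r$ and both signs is $H\mu_{r-1}$, so $\|f\|_\infty\ge|\mu_{r-1}|$. Taking $j=r-1$ yields $\Lambda_\infty\ge\theta^{1-r}$.
\end{proof}

\subsection{A stable mask}
Let $K$ have full column rank, and fix four signed masks for $K$, not necessarily distinct. Let $\bar Z$ be the mean of their reflections. Assign each signed mask to one quarter of the sites of every block, and denote the one at site $t$ by $(J_t,\sigma^t)$, with reflection $Z_t$. Put
\begin{equation}\label{eq:S}
S=\{(t,\sigma^t_i,i):1\le t\le N,\ i\in J_t\}.
\end{equation}

\begin{algorithm}[H]
\caption{Interpolation by $X\otimes K$ on the set \eqref{eq:S}}\label{alg}
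\begin{algorithmic}
\State \textbf{Input} samples $y_t$, $1\le t\le N$
\State \textbf{Output} the interpolant $f$
\State $\mu_0=0$
\For{$j=1,\dots,r$}
\State $g_t=K_{J_t}^{-1}y_t$ for $t\in T_j$, and $\bar g_j=s_j^{-1}\sum_{t\in T_j}g_t$
\State $\mu_j=(\eps\bar Z)^{-1}(\bar g_j-\mu_{j-1})$
\State $f_{t,\pm}=K(g_t-\eps Z_t\mu_j\pm\eps\mu_j)$ for $t\in T_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
Suppose that $\bar Z$ is invertible and that $|(\eps\bar Z)^{-1}v|\le|v|/2$ for all $v$, in some norm $|\cdot|$. Then \eqref{eq:S} is a mask for $X\otimes K$, Algorithm~\ref{alg} computes the interpolant, and $\Lambda_p(X\otimes K,S)\le C_0$. The constant $C_0$ does not depend on $p$, on $r$, or on the block sizes.
\end{lemma}
\begin{proof}
Let $f$ be in the range of $X\otimes K$. By \eqref{eq:sample}, $g_t=w_t+\eps Z_t\mu_j$. Averaging over $T_j$ gives $\bar g_j=\mu_{j-1}+\eps\bar Z\mu_j$. Hence the algorithm recovers $f$ from $f_S$. Since $|S|$ equals the number of columns, $S$ is a mask.

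Put $a_0=0$, $a_j=s_j^{1/p}|\mu_j|$ and $b_j=s_j^{1/p}|\bar g_j|$. The block sizes do not increase, so $a_j\le(b_j+a_{j-1})/2$. This gives $\|a\|_p\le\|b\|_p$. Let $j(t)$ be the index of the block containing $t$. By convexity,
\begin{equation}\label{eq:mu}
\big\|(|\mu_{j(t)}|)_t\big\|_p=\|a\|_p\le\|b\|_p\le\big\|(|g_t|)_t\big\|_p .
\end{equation}
The maps $y_t\mapsto g_t$ and $(g_t,\mu_{j(t)})\mapsto(f_{t,+},f_{t,-})$ come from a fixed finite list of matrices. Their norms are bounded uniformly in $p$, so \eqref{eq:mu} gives $\|f\|_p\le C_0\|f_S\|_p$.
\end{proof}

\subsection{Choice of the fixed factor}
Put $h(\xi)=[\cos\xi\ \ \sin\xi]$. Let $G_\alpha\in\R^{4\times2}$ have the rows $h(\alpha)$, $h(-\alpha)$, $h(\frac\pi2+\alpha)$ and $h(\frac\pi2-\alpha)$. The product of two such matrices has large reflections when the angles are close but different.

\begin{lemma}\label{lem:K}
Let $0<\beta<\alpha<\pi/4$. Then $K=G_\alpha\otimes G_\beta$ has four signed masks whose mean reflection is $\rho$ times an orthogonal matrix, where
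\[
\rho=\frac1{2\sin2(\alpha-\beta)}+\frac1{2\sin2(\alpha+\beta)} .
\]
\end{lemma}
\begin{proof}
By the addition formulas, there is an orthogonal $4\times4$ matrix $Q$ with
\[
(h(\xi)\otimes h(\eta))Q=2^{-1/2}\,[\,h(\xi-\eta)\ \ h(\xi+\eta)\,]\qquad\text{for all }\xi,\eta .
\]
Angles may be read modulo $\pi$, since changing the sign of a row does not change a reflection. Let $\xi\in\{\alpha,\frac\pi2-\alpha\}$ and $\eta\in\{\beta,-\beta\}$, and put $\phi=\xi-\eta$ and $\psi=\xi+\eta$. Both $\phi$ and $\psi$ lie in $(0,\pi/2)$.

Give the sign $+$ to the rows of $K$ with angles $(\xi,\eta)$ and $(\frac\pi2+\xi,\frac\pi2+\eta)$. Give the sign $-$ to those with angles $(-\xi,-\eta)$ and $(\frac\pi2-\xi,\frac\pi2-\eta)$. After multiplication by $\sqrt2\,Q$, these two pairs become
\[
[\,h(\phi)\ \ \pm h(\psi)\,]\qquad\text{and}\qquad[\,h(-\phi)\ \ \pm h(-\psi)\,].
\]
The four rows are independent. Their reflection is $Q\diag(Y_\phi,Y_\psi)Q^T$, where
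\[
Y_\phi=\begin{bmatrix}0&\tan\phi\\ \cot\phi&0\end{bmatrix},\qquad\text{because}\quad h(\pm\phi)Y_\phi=\pm h(\pm\phi).
\]
Over the four choices of $(\xi,\eta)$, each of $\phi$ and $\psi$ runs through the four values $\alpha\pm\beta$ and $\frac\pi2-(\alpha\pm\beta)$. Also,
\[
Y_\phi+Y_{\pi/2-\phi}=\frac2{\sin2\phi}\,\Sigma,\qquad\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Hence the mean reflection is $\rho\,Q\diag(\Sigma,\Sigma)Q^T$.
\end{proof}

We now place $G_\alpha$ and $G_\beta$ in one matrix without creating large reflections.

\begin{lemma}\label{lem:H}
There are $0<\beta<\alpha<\pi/4$, an invertible $R\in\R^{8\times8}$, and $\eps>0$ such that
\[
H=\begin{bmatrix}G_\alpha^{\otimes3}\\[2pt] G_\beta^{\otimes3}R\end{bmatrix}\in\R^{128\times8}
\qquad\text{satisfies}\qquad\eps\kappa(H)\le\tfrac12,\qquad\text{while}\qquad\eps\rho\ge2 .
\]
\end{lemma}
\begin{proof}
The minors of all orders of $G_\beta^{\otimes3}$ are trigonometric polynomials in $\beta$. Choose $\alpha\in(0,\pi/4)$ at which none of them vanishes unless it vanishes identically. This excludes only finitely many values. If a set of rows of $G_\beta^{\otimes3}$ is independent for some $\beta$, then it is independent for $\beta=\alpha$.

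Let $A$ and $A'$ be row submatrices of $G_\alpha^{\otimes3}$, each with independent rows, and with eight rows in total. Then $\det\left[\begin{smallmatrix}A\\A'R\end{smallmatrix}\right]$ is a non-zero polynomial in $R$. Choose an invertible $R$ at which none of these finitely many polynomials vanishes.

Write $H(\beta)$ for the matrix in the statement. By these two choices, every mask for $H(\beta)$ is a mask for $H(\alpha)$. For each mask $J$ for $H(\alpha)$, the function $\Lambda_\infty(H(\beta),J)$ is defined near $\beta=\alpha$ and is continuous there. Thus $\kappa(H(\beta))\le2\kappa(H(\alpha))$ for all $\beta$ near $\alpha$. Put $\eps=1/(4\kappa(H(\alpha)))$. Since $\rho\to\infty$ as $\beta\uparrow\alpha$, any $\beta<\alpha$ close enough to $\alpha$ has both properties.
\end{proof}

\subsection{Final form of the bases}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ and, for every positive multiple $m$ of $32$, a matrix $U_m\in\R^{32m\times m}$ with orthonormal columns, such that the following hold.
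\begin{enumerate}
\item[(a)] Every mask $I$ for $U_m$ satisfies $\Lambda_p(U_m,I)\ge m^{1-1/p}/64$ for $1\le p\le\infty$. Hence every grid mask for $U_{m_1}\otimes\dots\otimes U_{m_d}$ has $\Lambda_p\ge64^{-d}(m_1\cdots m_d)^{1-1/p}$.
\item[(b)] For every $d\ge2$ and all positive multiples $m_1,\dots,m_d$ of $32$, the matrix $U_{m_1}\otimes\dots\otimes U_{m_d}$ has a mask with $\Lambda_p\le C^d$ for all $1\le p\le\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\alpha,\beta,R,\eps$ and $H$ from Lemma~\ref{lem:H}. Write $m=32\nu$ and $\nu_j=\lfloor\nu/2^j\rfloor$, and let $r$ be the first index with $\nu_r=0$. Let $X_m$ be the chain matrix with block sizes
\[
s_j=4(\nu_{j-1}-\nu_j)=4\lceil\nu_{j-1}/2\rceil,\qquad1\le j\le r .
\]
These sizes are non-increasing, and their sum is $N=4\nu$. Thus $X_m\otimes H$ has size $32m\times m$. Let $U_m$ be an orthonormal basis of its range.

(a) Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $s_j\ge2\nu_{j-1}\ge\nu/2^{j-1}$. Also $s_1-1\ge\nu$ and $2^{r-1}>\nu/2$. Lemma~\ref{lem:lower} with $\theta=1/2$ gives $\Lambda_\infty\ge\nu/2=m/64$. The remaining claims follow from Lemma~\ref{lem:basic}(c) and (a).

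(b) Every $d\ge2$ is a sum of twos and threes. By Lemma~\ref{lem:basic}(a), it suffices to obtain an absolute bound for $d=2$ and $d=3$. Put $H^+=G_\alpha^{\otimes3}$ and $H^-=G_\beta^{\otimes3}R$. Both have rank $8$, so $H=L^+H^+=L^-H^-$ for two fixed matrices $L^\pm$.

Let $B=\bigotimes_{i=1}^d(X_{m_i}\otimes H)$. Form $B'$ by replacing $H$ with $H^+$ in the first factor and with $H^-$ in the second. Then $B'$ is a row submatrix of $B$. Moreover, $B$ is obtained from $B'$ by left multiplication with a Kronecker product of $L^+$, $L^-$ and identity matrices. Hence every mask $S$ for $B'$ is a mask for $B$, and
\begin{equation}\label{eq:lift}
\Lambda_p(B,S)\le\|L^+\|_p\|L^-\|_p\,\Lambda_p(B',S).
\end{equation}
Remove $R$ from $B'$ by an invertible column operation. Then reorder the Kronecker factors so that each $G_\alpha$ from the first direction is paired with a $G_\beta$ from the second. This only permutes rows and columns. With $K=G_\alpha\otimes G_\beta$, the matrix $B'$ becomes
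\begin{equation}\label{eq:regroup}
\begin{array}{ll}
(X_{m_1}\otimes K)\otimes(X_{m_2}\otimes K)\otimes K&\quad\text{if }d=2,\\[2pt]
(X_{m_1}\otimes K)\otimes(X_{m_2}\otimes K)\otimes(X_{m_3}\otimes K)\otimes H&\quad\text{if }d=3 .
\end{array}
\end{equation}
By Lemmas~\ref{lem:K} and \ref{lem:H}, the hypothesis of Lemma~\ref{lem:upper} holds for $K$ in the Euclidean norm. So each $X_{m_i}\otimes K$ has a mask with $\Lambda_p\le C_0$. Take the product of these masks with a fixed mask for the last factor in \eqref{eq:regroup}. Lemma~\ref{lem:basic}(a) and \eqref{eq:lift} give a bound independent of $p$ and of the $m_i$.
\end{proof}

The theorem determines the order of the worst-case loss in the Lebesgue constant.

\begin{corollary}
Let $d\ge2$, and let $m_1,\dots,m_d$ be positive multiples of $32$. Then
\[
(64C)^{-d}\,m_1\cdots m_d\ \le\ \sup_B\ \frac{\min_{\text{grid masks }S}\Lambda_\infty(B,S)}{\min_{\text{all masks }S}\Lambda_\infty(B,S)}\ \le\ m_1\cdots m_d ,
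\]
where $B=B_1\otimes\dots\otimes B_d$ ranges over all products in which $B_i$ has $m_i$ independent columns.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:main}. The upper bound follows from Lemma~\ref{lem:basic}(a), (b) and $\Lambda_\infty\ge1$.
\end{proof}

For $p=2$, each factor has DEIM constant at least of order $\sqrt n$, where $n=32m$ is the number of rows. Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} conjectured that a mask with constant at most $\sqrt n$ always exists for a real basis (see \cite{SP} for the case of two columns). We do not use this conjecture, and we do not claim a matching upper bound for $p=2$.

The loss can also be made to persist when the grid is oversampled.

\begin{corollary}
Let $e\ge0$ be an integer, and let $m$ be a positive multiple of $32(e+1)$. There is $U\in\R^{32m\times m}$ with orthonormal columns such that, for every $d\ge2$, the matrix $U^{\otimes d}$ has a mask with $\Lambda_\infty\le C^d$. In contrast, every linear map that recovers the range of $U^{\otimes d}$ from a grid with at most $m+e$ points in each direction has $\infty$-norm at least $\big(m/(64(e+1))\big)^d$.
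\end{corollary}
\begin{proof}
Put $m'=m/(e+1)$, and let $U$ be block diagonal with $e+1$ copies of $U_{m'}$. Up to permutations, $U^{\otimes d}$ is block diagonal with copies of $U_{m'}^{\otimes d}$, which gives the mask. Recovery from $I_1\times\dots\times I_d$ requires each $U_{I_i}$ to have rank $m$. So $I_i$ contains at least $m'$ rows of every copy and exactly $m'$ rows of some copy. By Theorem~\ref{thm:main}(a), there is a non-zero $f_i$ in the range of $U$ with $\|f_i\|_\infty\ge(m'/64)\|(f_i)_{I_i}\|_\infty$. Apply the recovery map to the samples of $f_1\otimes\dots\otimes f_d$.
\end{proof}

\begin{corollary}
There is a Parseval frame $(u_i)$ of a separable Hilbert space that contains no Riesz basis of that space, although $(u_i\otimes u_j)$ contains a Riesz basis of its tensor square.
\end{corollary}
\begin{proof}
Take the rows of all the $U_m$ in the orthogonal sum of the spaces $\R^m$. A Riesz basis among them would give masks with uniformly bounded $\Lambda_2$, contrary to Theorem~\ref{thm:main}(a). By part (b), every $U_m\otimes U_{m'}$ has a square row submatrix with singular values in $[C^{-2},1]$. The rows of these submatrices together form a Riesz basis.
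\end{proof}

\subsection{Computational complexity}
Algorithm~\ref{alg} takes $O(N)$ operations. By the proof of Theorem~\ref{thm:main}, the off-grid interpolant is obtained by applying this algorithm and finitely many fixed matrices along the modes of an array. Each application takes linear time and enlarges the array by a bounded factor. For fixed $d$, the total cost is therefore $O(m_1\cdots m_d)$, which is proportional to the cost of reading the samples. Table~\ref{tab} summarizes the comparison for matrix-valued functions.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Mask}&\textbf{Points}&\textbf{Lebesgue constant}&\textbf{DEIM constant}\\\hline
TEIM, or any other grid mask&$m^2$&$\ge m^2/4096$&$\ge m/4096$\\\hline
Theorem~\ref{thm:main}(b)&$m^2$&$\le C^2$&$\le C^2$\\\hline
\end{tabular}
\caption{Interpolation with the tensor basis $U_m\otimes U_m$.}\label{tab}
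\end{table}

\section{Masks with an orthogonal interpolation matrix}\label{sec:orth}
In this section we show that the off-grid interpolation matrix can have condition number exactly $1$. We use two published results. An \emph{orthoframe} of $\R^k$ means a set of $k$ mutually orthogonal lines through the origin.
\begin{itemize}
\item[(G)] Let $k\ge3$. A non-negative function on the lines of $\R^k$ with the same sum over every orthoframe is given by a quadratic form on unit vectors. In particular, it is continuous \cite{Gleason}.
\item[(D)] Let $0<k<D$. A $(D-k)\times k$ block $\Theta$ of a Haar distributed $D\times D$ orthogonal matrix has density proportional to $\det(I-\Theta^T\Theta)^{-1/2}$ on $\{\|\Theta\|_2<1\}$ \cite{DEL}.
\end{itemize}
For $0<u\le1$, substituting $\Theta=u\Theta'$ in (D) and using $\det(I-u^2\Theta'^T\Theta')\ge\det(I-\Theta'^T\Theta')$ gives
\begin{equation}\label{eq:haar}
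\mathbb P(\|\Theta\|_2\le u)\le u^{k(D-k)} .
\end{equation}
The next proof uses the known compactness argument that derives Kochen--Specker sets from (G) (see \cite{Pit}). Pairing each line with the orthoframes containing it is an idea familiar from zero-error communication \cite{CLMW}.

\begin{lemma}\label{lem:bricks}
For some $m_0$, there are finitely many non-zero subspaces $E_a,E'_a\subset\R^{m_0}$ with the following properties. The space $\R^{m_0}\otimes\R^{m_0}$ is the orthogonal sum of the $E_a\otimes E'_a$. The space $\R^{m_0}$ is not the direct sum, orthogonal or otherwise, of any subfamily of the combined family of the $E_a$ and $E'_a$.
\end{lemma}
\begin{proof}
Let $(k,l)$ be $(3,4)$ or $(4,3)$. No function from the lines of $\R^k$ to $\{0,\dots,l\}$ has sum $l$ over every orthoframe. Indeed, by (G) it would be constant, and $k$ does not divide $l$. The set of all functions with values in $\{0,\dots,l\}$ is compact in the product topology. So some finite set $\mathcal C_k$ of orthoframes already admits no such function.

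Let $\mathcal L_k$ be the set of lines occurring in $\mathcal C_k$. For $v\in\mathcal L_k$, let $D_v\subset\R^{\mathcal C_k}$ be spanned by the standard unit vectors $e_c$ with $v\in c$. Then $\R^{\mathcal C_k}\otimes\R^k$ is the orthogonal sum of the $D_v\otimes v$. For $a=(v,w)\in\mathcal L_3\times\mathcal L_4$, put
\[
\mathcal P_a=D_v\otimes w\subset\mathcal P=\R^{\mathcal C_3}\otimes\R^4,\qquad
\mathcal Q_a=D_w\otimes v\subset\mathcal Q=\R^{\mathcal C_4}\otimes\R^3 .
\]
Reordering the factors shows that $\mathcal P\otimes\mathcal Q$ is the orthogonal sum of the $\mathcal P_a\otimes\mathcal Q_a$.

Suppose that $\mathcal P$ is the direct sum of the $\mathcal P_a$ with $a\in\mathcal T$. Each $\mathcal P_{(v,w)}$ is the sum of the lines $e_c\otimes w$ with $v\in c$. Counting dimensions in $e_c\otimes\R^4$ shows that $v\mapsto\#\{w:(v,w)\in\mathcal T\}$ has sum $4$ over every $c\in\mathcal C_3$. This contradicts the choice of $\mathcal C_3$. The same argument applies to $\mathcal Q$.

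Finally, identify $\R^{m_0}$ with $\mathcal P\otimes\mathcal Q$, and put $E_a=\mathcal P_a\otimes\mathcal Q$ and $E'_a=\mathcal P\otimes\mathcal Q_a$. The first property follows from the decomposition of $\mathcal P\otimes\mathcal Q$. Since $E_a\cap E'_b=\mathcal P_a\otimes\mathcal Q_b\ne0$, a direct sum can contain subspaces of only one of the two types. If it equalled $\R^{m_0}$, it would give one of the decompositions of $\mathcal P$ or $\mathcal Q$ just excluded.
\end{proof}

\begin{theorem}\label{thm:orth}
There are absolute constants $m_0$ and $C_1$ such that, for every positive multiple $m$ of $m_0$, there is $F\in\R^{2m_0m\times m}$ with unit rows and $F^TF=2m_0I$ for which the following hold.
\begin{enumerate}
\item[(a)] Every set $I$ of $m$ rows satisfies $\sigma_{\min}(F_I)\le C_1/\sqrt m$. Hence every grid mask for $F\otimes F$ has $\Lambda_2\ge2m_0m/C_1^2$.
\item[(b)] For some mask $S$, the matrix $(F\otimes F)_S$ is orthogonal. Hence $\Lambda_2(F\otimes F,S)=2m_0$.
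\end{enumerate}
\end{theorem}
\begin{proof}
Take the subspaces of Lemma~\ref{lem:bricks}. Form a list $W_1,\dots,W_L$ in which each $E_a$ occurs $\dim E'_a$ times and each $E'_a$ occurs $\dim E_a$ times. The orthogonal projectors onto the $E_a\otimes E'_a$ sum to the identity. Taking the two partial traces shows that the projectors onto the $W_i$ sum to $2m_0I$.

Write $m=m_0N$. In each $W_i\otimes\R^N\subset\R^m$, of dimension $D_i$, choose an independent Haar distributed orthonormal basis. Let all these vectors be the rows of $F$. Then $F^TF=2m_0I$, and so $F$ has $2m_0m$ rows. For each $a$, take the products of one chosen basis of $E_a\otimes\R^N$ with one of $E'_a\otimes\R^N$. These products form an orthonormal basis of $\R^m\otimes\R^m$, so (b) holds for every outcome.

For (a), put $\tau=2m_0L/\sqrt N$. We show that, with positive probability, $\sigma_{\min}(F_I)\le\tau$ for all $I$. The rows have unit length, so we may assume $\tau<1$. Fix $I$, let it contain $k_i$ vectors of the $i$-th basis, and put $\delta_i=\min(k_i,D_i-k_i)$.

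Suppose first that $\sum_i\delta_i<N$, and let $\mathcal T=\{i:k_i>D_i/2\}$. If the $W_i$, $i\in\mathcal T$, spanned $\R^{m_0}$, their sum would not be direct, by Lemma~\ref{lem:bricks}. Then $\sum_{i\in\mathcal T}D_i\ge m+N$ and $\sum_{i\in\mathcal T}k_i>m$, which is impossible. So they do not span, and $F_I$ has rank at most $m-N+\sum_{i\notin\mathcal T}k_i<m$. Thus $F_I$ is singular for every outcome.

Otherwise, some $i$ has $\delta_i\ge N/L$. Write $k=k_i$ and $D=D_i$, and condition on all the other bases. Choose a $k$-dimensional subspace $Y\subset\R^m$ orthogonal to the $m-k$ rows selected from those bases. Let $Y'$ be its orthogonal projection onto $W_i\otimes\R^N$. If $\dim Y'<k$, then $F_I$ is singular.

If $\dim Y'=k$, let $O_1$ and $O_2$ consist of the selected and the unselected rows of the $i$-th basis. For $y\in Y$ with projection $y'$, we have $\|F_Iy\|_2=\|O_1y'\|_2$ and $\|y\|_2\ge\|y'\|_2$. Thus $\sigma_{\min}(F_I)>\tau$ implies
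\[
\|O_2y'\|_2^2=\|y'\|_2^2-\|O_1y'\|_2^2\le(1-\tau^2)\|y'\|_2^2\qquad\text{for all }y'\in Y' .
\]
In an orthonormal basis of $Y'$, the restriction of $O_2$ is a block as in (D). By \eqref{eq:haar},
\[
\mathbb P(\sigma_{\min}(F_I)>\tau)\le(1-\tau^2)^{k(D-k)/2}\le\exp\Big(-\frac{\tau^2N^2}{2L^2}\Big)=\exp(-2m_0m).
\]
There are at most $2^{2m_0m}$ sets $I$, so the union bound is less than $1$. This proves (a) with $C_1=2m_0^{3/2}L$.
\end{proof}

\section{Examples}\label{sec:ex}
This section makes the mechanism of Section~\ref{sec:main} explicit in a simpler case, and then returns to the approximation of matrix-valued functions.

\subsection{Example 1}
One unstable direction can be stabilized by a second basis with only two columns. Let $b,r\ge2$ be integers, and let $X$ be the chain matrix with $s_j=4b^{r-j}$ and $\eps=1/(4b)$. Apply Lemma~\ref{lem:lower} with $H=[1]$ and $\theta=\eps$. Every mask for $X$ has
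\[
\Lambda_\infty\ge s_1-1\ge(1-1/b)N-1 ,
\]
which for large $b$ nearly attains the bound $N$ of Lemma~\ref{lem:basic}(b).

Put $a=16b$, and let $K$ have the rows $[1\ \ a]$, $[1\ \ {-a}]$, $[a\ \ 1]$ and $[a\ \ {-1}]$. Every grid mask for $X\otimes K$ obeys the same lower bound. Now use the first two rows of $K$ with signs $(+,-)$ on half of each block, and the last two rows with signs $(+,-)$ on the other half. The reflections and their mean are
\[
\begin{bmatrix}0&a\\1/a&0\end{bmatrix},\qquad\begin{bmatrix}0&1/a\\a&0\end{bmatrix},\qquad\bar Z=\frac{a+1/a}2\,\Sigma .
\]
The matrix $\Sigma$ preserves the norm $|v|=\|Kv\|_\infty$, and $\eps(a+1/a)/2>2$. So Lemma~\ref{lem:upper} applies in this norm.

Both masks for $K$ have Lebesgue constant $a$. For samples bounded by $1$, we obtain $|g_t|\le a$, then $|\mu_j|\le a$ by \eqref{eq:mu}, and $|Z_t\mu_j|\le a^2$. The last line of Algorithm~\ref{alg} gives
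\[
\Lambda_\infty(X\otimes K,S)\le a+\eps(a^2+a)=80b+4 .
\]
For $b=2$, every grid has Lebesgue constant at least $N/2-1$, while this mask has constant at most $164$.

\subsection{Example 2}
The spaces of Theorem~\ref{thm:main} arise from the tensor POD procedure of \cite{TSW}. Let $n=32m$ and consider the matrix-valued function
\[
A(M,E)=U_mMU_m^T+\frac1mE,\qquad M\in[-1,1]^{m\times m},\quad E\in[-1,1]^{n\times n}.
\]
Take snapshots at all vertices of the parameter domain. Their mean is zero, and the averages of $AA^T$ and $A^TA$ both equal $mU_mU_m^T+(n/m^2)I$. Hence the higher-order singular value decomposition with ranks $(m,m)$ returns the range of $U_m$ in both spatial directions.

For any mask $S$, the interpolation error is $(E-\Pi_SE)/m$. Its largest absolute entry over all snapshots lies between $(\Lambda_\infty-1)/m$ and $(\Lambda_\infty+1)/m$. For TEIM and every other grid mask, this error is at least $m/4096-1/m$ and tends to infinity with $m$. For the mask of Theorem~\ref{thm:main}(b), it is at most $(C^2+1)/m$ and tends to zero.

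\section{Conclusion}
We have constructed tensor bases that admit uniformly stable interpolation although none of their factors does. For a fixed number $d\ge2$ of directions, with dimensions divisible by $32$, the restriction to grids can multiply the Lebesgue constant by a factor proportional to the total number of interpolation points. This order cannot be exceeded by the best grid. In the examples, the loss is removed without changing the basis or adding samples, and the interpolant is computed in linear time. These are worst-case results, and they do not show how large the loss is for bases arising from a particular physical model. The exact worst-case order for the DEIM constant is left open, as is the design of an algorithm that finds good off-grid masks for a general tensor basis.

\end{document}
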